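# Two local covariances determine the general independent subspace analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

General independent subspace analysis (ISA) splits a random vector into a Gaussian part and irreducible independent components of unknown sizes. It is usually computed by jointly block diagonalizing a large set of matrices. We ask how many matrices are really needed. For whitened data and covariances taken in randomly chosen Gaussian windows, the answer is two, for every distribution and in every dimension. The eigenspaces of the first matrix refine the ISA, and the second matrix groups them. No rule can manage with one. The proof rests on a splitting theorem: if a local covariance has an eigenvalue that does not depend on the position of the window, and this happens for an accumulating set of window widths, then the vector has a Gaussian independent component. For a single width, this implication holds up to dimension four and fails from dimension five on. This is a probabilistic counterpart of the theorem of Gordan and Noether on vanishing Hessians. As a consequence, one eigendecomposition of whitened data yields a consistent estimator of the general ISA.

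## 1 Independent subspaces and local covariances

Let $\mathbf X$ be a *white* random vector in $\mathbb R^n$, so $E\mathbf X=0$ and $\operatorname{Cov}\mathbf X=I$. If an invertible linear map turns $\mathbf X$ into a pair $(\mathbf Y,\mathbf Z)$ of independent vectors, where $\mathbf Z$ may be empty, we call $\mathbf Y$ an *independent component*. The vector $\mathbf X$ is *irreducible* if this is impossible with both parts nonempty.

Independent vectors are uncorrelated, so splittings of a white vector correspond to orthogonal subspaces. The *general ISA* of Theis [20] is therefore an orthogonal decomposition
$$\mathbb R^n=V_0\oplus V_1\oplus\dots\oplus V_k$$
such that the projections $\mathbf X_i$ of $\mathbf X$ onto the $V_i$ are mutually independent¹, $\mathbf X_0$ is Gaussian, and $\mathbf X_1,\dots,\mathbf X_k$ are irreducible and non-Gaussian. We allow $V_0=0$. The decomposition is unique up to order [12, 20].

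For $\beta>0$ and $t\in\mathbb R^n$, put
$$M(\beta,t):=E\exp\big(t\cdot\mathbf X-\tfrac\beta2|\mathbf X|^2\big),\qquad K:=\log M,\qquad C(\beta,t):=\nabla_t^2K(\beta,t).$$
We call $C(\beta,t)$ a *local covariance*. It is the covariance of $\mathbf X$ after reweighting by a Gaussian window with centre $t/\beta$ and width $\beta^{-1/2}$. It is positive definite and real-analytic in $(\beta,t)$.

### 1.1 Why count matrices?

The model of [20] applies to every white vector, but the accompanying algorithm SJADE does not. SJADE block diagonalizes up to $n^2$ fourth-order cumulant matrices, and it cannot detect dependence that these cumulants miss.

The family of all local covariances misses nothing, because it determines the law of $\mathbf X$. Its linear span can, however, have dimension $n(n+1)/2$. It is natural to ask whether a bounded number of its members, chosen without looking at the data, always suffices.

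The obstacle is that different components might share an eigenvalue. For one-dimensional sources this is easily excluded, since a source whose local variance does not depend on $t$ is Gaussian. In higher dimensions, one eigenvalue may stay constant while its eigenvector turns with $t$. We will see that this really happens, and that choosing the width at random prevents it.

### 1.2 Previous approaches to separation by reweighting

Cardoso [5] separated sources by diagonalizing a single weighted covariance, provided that their kurtoses differ. Yeredor [23] used Hessians of the second characteristic function away from the origin. Goyal, Vempala and Xiao [11] proved that one such Hessian at a random point solves ordinary ICA. Gaussian weights appear in ICA in [1, 2]. These results concern one-dimensional sources.

For subspaces, Nordhausen and Oja [17] whiten with one scatter matrix, diagonalize a second and group the eigenvectors with a third. Our procedure has this form. Its success depends on different subspaces having different eigenvalues, and our contribution is to prove this for all distributions. The same two steps are used to block diagonalize a matrix algebra from a generic element [16], but there a generating family must already be at hand. Vempala and Xiao [21] separate subspaces by optimizing higher moments, under assumptions on those moments.

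For the Gaussian part alone [3], the Reweighted PCA of Tan and Vershynin [19] is proved to find at least one non-Gaussian direction. Goyal and Shetty [10] recover the whole subspace by iterative entropy optimization. Unlike ours, these works give finite-sample bounds. We know of no earlier result by which a bounded number of weighted covariances determines the ISA, or even the Gaussian part, of every white vector.

The analytic question has a classical relative. Hesse claimed that a homogeneous polynomial with identically singular Hessian depends on fewer variables after a linear substitution. Gordan and Noether [9] proved this for at most four variables and refuted it from five on; see [7]. We borrow their flow along the kernel of the Hessian. Our functions are neither homogeneous nor polynomial, so their theorem does not apply. Constant rank theorems for convex solutions of differential equations [4, 15] do not apply either, because our eigenvalue may lie in the middle of the spectrum.

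### 1.3 General ISA from two matrices

**Definition 1.1.** *Let $C,C'$ be symmetric matrices. Their* eigenspace graph *has the eigenspaces of $C$ as vertices. Two distinct eigenspaces with orthogonal projectors $P,Q$ are adjacent if $PC'Q\ne0$.*

**Theorem 1.2** (Two matrices suffice). *For every white $\mathbf X$ there is a set $B\subset(0,\infty)$, without accumulation points in $(0,\infty)$, such that the following holds for all $\beta\notin B$ and almost all $t$.*

*(i) The Gaussian part is $V_0=\ker\big(C(\beta,t)-(1+\beta)^{-1}I\big)$. Every other eigenspace of $C(\beta,t)$ lies in a single $V_i$.*

*(ii) For almost all $t'$, the nonzero spaces $V_i$ are exactly the sums of eigenspaces over the connected components of the eigenspace graph of $C(\beta,t),C(\beta,t')$.*

*If $\dim V_i\le4$ for all $i\ge1$, one may take $B=\emptyset$.*

The components may be identically distributed or discrete, and they may agree with a Gaussian in any number of moments. Proposition 4.1 shows that one local covariance is not enough.

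### 1.4 Dealing with constant eigenvalues

We call $\beta$ *exceptional* for $\mathbf X$ if some number $\lambda$ is an eigenvalue of $C(\beta,t)$ for all $t$. If $\mathbf X$ has a Gaussian independent component, every $\beta$ is exceptional. Theorem 1.2 follows from the converse below.

**Theorem 1.3** (Constant eigenvalues). *Let $\mathbf X$ be a white vector in $\mathbb R^n$ without Gaussian independent component.*

*(i) The exceptional values of $\beta$ have no accumulation point in $(0,\infty)$.*

*(ii) If $n\le4$, there are no exceptional values.*

*For every $n\ge5$ and every $\beta>0$, on the other hand, $\beta$ is exceptional for some irreducible white vector in $\mathbb R^n$.*

Parts (i) and (ii) are proved in section 2, and the examples are constructed in section 4.

*Proof of theorem 1.2.* Let $B$ be the union of the exceptional sets of $\mathbf X_1,\dots,\mathbf X_k$, and fix $\beta\notin B$. The window factorizes over orthogonal subspaces. Hence $C(\beta,t)$ is block diagonal, and its block $C_i(t_i)$ on $V_i$ depends only on the projection $t_i$ of $t$. The Gaussian block is $(1+\beta)^{-1}I$.

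For $i\ge1$ and any $\lambda$, the analytic function $\det(C_i(t_i)-\lambda I)$ is not identically zero, so it is nonzero almost everywhere. Apply this to $\lambda=(1+\beta)^{-1}$ and, with $t_j$ fixed, to each eigenvalue of $C_j(t_j)$ for $j\ne i$. Fubini's theorem gives (i).

Fix such a $t$. Eigenspaces in different $V_i$ are never adjacent. Within $V_i$, let $Q$ project onto the sum of some but not all of the eigenspaces. Suppose that $QC_i(t_i')(I-Q)=0$ for all $t_i'$. Then the function $K$ of $\mathbf X_i$ is a function of $Qt_i'$ plus a function of $(I-Q)t_i'$. The weighted law of $\mathbf X_i$ is thus a product, and so is the unweighted law. This contradicts irreducibility.

By analyticity, $QC_i(t_i')(I-Q)\ne0$ for almost all $t'$. There are finitely many such $Q$, so the eigenspaces in $V_i$ form a connected subgraph for almost all $t'$. $\square$

## 2 Log-Laplace transforms with a constant eigenvalue

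We begin with a fixed window width, in slightly greater generality. Let $M$ be the Laplace transform of a nonzero positive measure on $\mathbb R^n$. Assume that $M$ is finite everywhere, and hence entire. For $\lambda\in\mathbb R$ put
$$K:=\log M,\qquad \psi(t):=K(t)-\tfrac\lambda2|t|^2,\qquad H:=\nabla^2\psi\succeq-\lambda I .$$
Suppose that the maximal rank $r$ of $H$ is less than $n$. The set $U$ on which the rank equals $r$ is open, and its complement is a null set. For $t\in U$ let $N(t):=\ker H(t)$. The orthogonal projector $P(t)$ onto $N(t)$ is analytic on $U$.

### 2.1 Moving along the kernel

The local form of part (a) below is classical, compare [13]. The nilpotency in part (b) is modelled on the polynomial theory [7, 9].

**Lemma 2.1.** *(a) If $t\in U$ and $y\in N(t)$, then $t+y\in U$, $N(t+y)=N(t)$ and $\nabla\psi(t+y)=\nabla\psi(t)$.*

*(b) Let $v$ be an analytic vector field on an open subset of $U$ with $v(t)\in N(t)$, whose Jacobian $J(t)$ vanishes on $N(t)$. Then $J(t)$ is nilpotent, and for all real $s$,*
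$$H(t+sv(t))=\sum_{j=0}^{r-1}(-s)^jH(t)J(t)^j. \tag{1}$$
*By (a), this applies to $v(t)=P(t)x$ for any fixed $x$.*

*(c) Suppose that $r\le2$, or that $H$ is bounded on each line $t+\mathbb Ry$ with $t\in U$ and $y\in N(t)$. Then one fixed subspace of dimension $n-r$ lies in the kernel of every $H(t)$.*

*Proof.* (a) By the constant rank theorem of calculus, $\nabla\psi$ maps a small neighbourhood of $t$ onto an $r$-dimensional manifold. Its level set $L$ through $t$ is a manifold with tangent spaces $N(t')$. For each $t'\in L$, the tangent space of the image at $\nabla\psi(t)$ is $\operatorname{range}H(t')=N(t')^\perp$. Thus $N$ is constant on $L$, and near $t$ the set $L$ coincides with $t+N(t)$. By analyticity, $\nabla\psi$ is constant on all of $t+N(t)$. In particular $N(t)\subset\ker H(t+y)$.

For any analytic field $v$ with values in $N$, differentiating $\nabla\psi(t+sv(t))=\nabla\psi(t)$ with respect to $t$ gives
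$$H(t+sv(t))\,(I+sJ(t))=H(t). \tag{2}$$
Taking $v=Py$ and $s=1$ shows that $H(t+y)$ has rank at least $r$. This proves (a).

(b) The function $\psi$ is affine on the line $t+\mathbb Rv(t)$. So $M(t+sv(t))$ is the exponential of a polynomial in $s$, and it has no complex zeros. The expression
$$H=M^{-1}\nabla^2M-M^{-2}\nabla M\,\nabla M^\top-\lambda I$$
is therefore holomorphic along the whole complex line, and (2) holds for all $s\in\mathbb C$.

Suppose that $Jx=\mu x$ with $x\in\mathbb C^n\setminus\{0\}$ and $\mu\ne0$. Then (2) at $s=-1/\mu$ gives $H(t)x=0$, whence $Jx=0$, a contradiction. So $J$ is nilpotent. It induces a nilpotent map on the $r$-dimensional space $\mathbb R^n/N(t)$, which gives $HJ^r=0$. Now (1) follows from (2).

(c) Take $v=Px$. The polynomial (1) is either bounded, or of degree at most one and bounded below by $-\lambda I$. In both cases it is constant, so $HJ=0$. As $x$ is arbitrary, $(I-P)\partial_iP=0$ for all $i$. Transposing gives $(\partial_iP)(I-P)=0$, and $P^2=P$ gives $P(\partial_iP)P=0$. Hence $P$ equals a constant $P_0$ on some open set, and $HP_0=0$ everywhere by analyticity. $\square$

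We will recognize Gaussian components by the following criterion.

**Lemma 2.2.** *Let $\mathbf X$ be white. If $C(\beta,t)y$ does not depend on $t$ for some $\beta>0$ and some $y\ne0$, then $\mathbf X$ has a Gaussian independent component.*

*Proof.* Put $q:=C(\beta,t)y$, so that $q\cdot y>0$. Integration gives, for some constant $b$,
$$K(sy+t')=\tfrac12(q\cdot y)s^2+bs+K(t')\qquad(t'\perp q).$$
Use as linear coordinates $x_1:=y\cdot x$ and the projection $x'$ of $x$ onto $q^\perp$. Under the weighted law, $x_1$ is Gaussian and independent of $x'$.

Removing the weight, we see that the law of $\mathbf X$ has the form $e^{Q(x_1,x')}\,dx_1\,\nu(dx')$ with a polynomial $Q$ of degree at most two. The total mass is finite, so the coefficient of $x_1^2$ is negative. Completing the square yields a linear function $\ell$ such that $x_1-\ell(x')$ is Gaussian and independent of $x'$. $\square$

### 2.2 Varying the width

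The heat equation will force $\operatorname{tr}C$ to grow along all kernel lines with the same quadratic coefficient. The flow along these lines preserves volume, while $\operatorname{tr}C$ is bounded on average. So the coefficient has to vanish.

*Proof of theorem 1.3(i).* Suppose that exceptional values accumulate at a point of $(0,\infty)$. By Rellich's theorem, the eigenvalues of a symmetric matrix depending analytically on one real parameter can be labelled analytically [14, section II.6]. Apply this to $C(\beta,0)$ on an open interval around the accumulation point. One branch $\lambda(\beta)$ is a constant eigenvalue for an accumulating set of $\beta$. By the identity theorem,
$$\det\big(C(\beta,t)-\lambda(\beta)I\big)=0$$
for all $t$ and all $\beta$ in the interval.

Let $r<n$ be the maximal rank of this matrix over all such $(\beta,t)$. Fix a $\beta$ at which it is attained, and use the notation of section 2.1 for this $\beta$.

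Let $t\in U$ and $y\in N(t)$. The rank remains $r$ when $\beta$ varies slightly, so $y$ extends to a kernel vector depending differentiably on $\beta$. Differentiating the eigenvalue equation gives
$$y^\top\partial_\beta C\,y=\lambda'|y|^2 .$$
By lemma 2.1(a), this holds at every point of the line $t+\mathbb Ry$, and on this line $\nabla K(t+sy)=\nabla K(t)+\lambda sy$.

From $\partial_\beta M=-\frac12\Delta M$ we get
$$\partial_\beta K=-\tfrac12\big(\Delta K+|\nabla K|^2\big).$$
Differentiating twice along the line yields
$$\frac{d^2}{ds^2}\Delta K(t+sy)=2c_0|y|^2,\qquad c_0:=-\lambda'-\lambda^2. \tag{3}$$
The constant $c_0$ is the same for all $t$ and $y$. Since $\Delta K=\operatorname{tr}C\ge0$, we have $c_0\ge0$.

For a unit vector $x$, define $T_s(t):=t+sP(t)x$. By lemma 2.1(a), $T_s$ is a diffeomorphism of $U$ with inverse $T_{-s}$. By lemma 2.1(b), its Jacobian determinant is $\det(I+sJ)=1$. It moves points by at most $|s|$. From (3) and $\Delta K\ge0$,
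$$2c_0R^2|P(t)x|^2\le\Delta K(T_Rt)+\Delta K(T_{-R}t).$$
Integrate over the ball $B_R$ of radius $R$ about the origin, and sum over an orthonormal basis of vectors $x$. Since $\operatorname{tr}P=n-r$, we obtain
$$c_0(n-r)R^2\operatorname{vol}(B_R)\le n\int_{B_{2R}}\Delta K. \tag{4}$$

Jensen's inequality and completion of the square give $-\beta n/2\le K(t)\le|t|^2/(2\beta)$. Let $\chi\ge0$ be smooth, compactly supported and equal to one on $B_2$. Then
$$\int_{B_{2R}}\Delta K\le\int\chi(t/R)\,\Delta K(t)\,dt=R^{-2}\int(\Delta\chi)(t/R)\,K(t)\,dt=O(R^n).$$
Letting $R\to\infty$ in (4) shows that $c_0=0$.

By (3), $\operatorname{tr}C$ is now affine on every kernel line. It is nonnegative, hence constant. As $C\succeq0$, the matrix $H$ is bounded on these lines. Lemmas 2.1(c) and 2.2 produce a Gaussian independent component, a contradiction. $\square$

### 2.3 A single width in dimension at most four

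*Proof of theorem 1.3(ii).* Suppose that $\lambda$ is a constant eigenvalue. By lemma 2.2 it suffices to find a fixed $y\ne0$ for which $Hy$ is constant. By analyticity, constancy on an open set is enough. Lemma 2.1(c) settles $r\le2$, so let $n=4$ and $r=3$.

On a small ball in $U$, choose an analytic unit field $v$ spanning $N$. Its Jacobian $J$ annihilates $v$ and maps into $v^\perp$. If $HJ^2$ vanishes on the ball, then (1) is affine in $s$ and bounded below. In that case $HJ=0$, so $J=0$ and we may take $y=v$.

Otherwise, shrink the ball so that $HJ^2\ne0$ throughout. Then $J$ acts on $v^\perp$ as a single nilpotent Jordan block. Write $D_\xi$ for the derivative in direction $\xi$. Orthonormalizing the flag of kernels of the powers of $J$ gives an analytic orthonormal frame $v,w,u,e$ with
$$D_vv=D_wv=0,\qquad D_uv=aw,\qquad D_ev=bw+cu,\qquad ac\ne0.$$
The coefficients of (1) are symmetric matrices. Symmetry of $HJ^2=ac\,(Hw)e^\top$, and then of $HJ$, gives
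$$Hw=he,\quad h\ne0,\qquad g:=u\cdot Hu=ah/c\ne0. \tag{5}$$
In particular, the quadratic form of $H$ on $e^\perp$ is $x\mapsto g\,(u\cdot x)^2$.

*Step 1: $e$ is constant in the directions orthogonal to it.* Differentiating $e^\top J=0$ and using the symmetry of the second derivatives of $v$, we find
$$D_\xi e\cdot J\zeta=D_\zeta e\cdot J\xi\qquad\text{for all }\xi,\zeta. \tag{6}$$
Every derivative of $e$ is orthogonal to $e$ and to $v$, so it lies in $\operatorname{span}(w,u)=\operatorname{range}J$. Thus (6) gives $D_ve=D_we=0$. It follows that $D_ww=\kappa u$ for some function $\kappa$. Put
$$\alpha:=w\cdot D_ue,\qquad \rho:=w\cdot D_ee.$$

The $u$-component of the identity $D_wD_uv-D_uD_wv=J(D_wu-D_uw)$ reads $a\kappa=c\alpha$. Differentiating $w\cdot Hw=0$ along $u$, and $u\cdot Hw=0$ along $w$, gives two expressions for the same third derivative:
$$2h\alpha=\nabla^3\psi(u,w,w)=-\kappa g.$$
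By (5), $\kappa g=h\alpha$. Hence $\alpha=\kappa=0$.

The integral curves of $w$ are therefore straight segments on which $e$ is constant. Differentiating $w\cdot Hw=0$ along $e$ gives
$$D_wh=\nabla^3\psi(w,w,e)=2h\rho.$$
We also have $w\cdot D_\xi e=\rho\,(e\cdot\xi)$ for all $\xi$, and the Lie bracket $[w,e]$ equals $-D_ew$. So
$$D_w\rho=w\cdot D_wD_ee=w\cdot D_{[w,e]}e=\rho^2.$$
Solve these two differential equations from a point $t$. With $e,w,\rho,h$ evaluated at $t$, the result is
$$(1-\rho s)^2\;e\cdot H(t+sw)\,w=h$$
for small $s$. By analyticity this holds for all real $s$, and $h\ne0$ forces $\rho=0$.

Now (6) with $\xi=u$ and $\zeta=e$ gives $u\cdot D_ue=0$. Altogether $D_\xi e=\eta\,(e\cdot\xi)\,u$ for some function $\eta$. By uniqueness for ordinary differential equations along lines, $e$ is constant near $t$ on the hyperplane $L_t:=t+e(t)^\perp$.

*Step 2: the hyperplanes are parallel.* The Hessian of $\psi|_{L_t}$ has rank one near $t$, hence rank at most one on all of $L_t$. The restriction of $K$ to $L_t$ is again a log-Laplace transform, namely that of a tilted and projected measure. Lemma 2.1(c) applies to it. With $\Pi(t):=\operatorname{span}(v(t),w(t))$, it shows that
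$$y\cdot\nabla\psi\ \text{ is constant on all of }L_t\text{, for every }y\in\Pi(t). \tag{7}$$

Let $\gamma(z)$ be an integral curve of $e$, and regard $e,u,\eta,\Pi$ as functions of $z$ along it. Then $e'=\eta u$ and $u'=-\eta e+m$ with $m\in\Pi$. After passing to a subinterval, $m$ vanishes either identically or nowhere. Choose an analytic unit vector $y(z)\in\Pi(z)$ orthogonal to $m(z)$. Then $y'$ is orthogonal to $e$ and $u$, so $y'\in\Pi$.

By (7), $y(z)\cdot\nabla\psi(\gamma(z)+su(z))$ does not depend on $s\in\mathbb R$. Its $z$-derivative is
$$y'\cdot\nabla\psi(\gamma+su)+y\cdot H(\gamma+su)\big((1-\eta s)e+sm\big).$$
Again by (7), the first term does not depend on $s$, and $Hy$ is parallel to $e$ on the hyperplane. Hence $(1-\eta s)\,H(\gamma+su)\,y$ does not depend on $s$.

If $\eta\ne0$, this vector is zero. Then $v(\gamma+su)=\pm y$ for small $s$, contrary to $D_uv=aw\ne0$. So $\eta=0$ on the subinterval, $e$ is constant there, and $u'=m$.

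*Step 3: a fixed direction.* By (7), for $x\in e^\perp$ we can write
$$\psi(\gamma(z)+x)=F(z,u(z)\cdot x)+\ell(z)\cdot x .$$
Here $F(z,s):=\psi(\gamma(z)+su(z))$, and $\ell(z)$ is the projection of $\nabla\psi(\gamma(z))$ onto $\Pi(z)$. Two derivatives in $z$ give
$$-\lambda\le e\cdot He=F_{zz}+2F_{zs}\,u'\cdot x+F_{ss}\,(u'\cdot x)^2+(F_su''+\ell'')\cdot x .$$
Adding a multiple of $y$ to $x$ changes only the last term, and changes it linearly. The lower bound therefore forces $(F_su''+\ell'')\cdot y=0$ for all $s$. Since $F_{ss}(z,0)=g\ne0$, we obtain $u''\cdot y=\ell''\cdot y=0$.

If $u'$ vanishes nowhere, then $y'$ is orthogonal to the basis $e,u,u',y$, so $y$ is constant. If $u'$ vanishes identically, we may choose $y$ constant. In both cases $y\cdot\nabla\psi=\ell(z)\cdot y$ is affine in $z$. Thus $Hy$ is constant on an open slab. $\square$

## 3 WISA — a windowed algorithm for general ISA

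Theorem 1.2 suggests the following algorithm, which involves no joint diagonalization. For $T$ samples it needs $O(Tn^2+n^3)$ operations.

---
**Algorithm 1**: Windowed ISA (WISA)

**Input**: samples $x_1,\dots,x_T$, windows $(\beta,t)$ and $(\beta,t')$, threshold $\theta$

**Output**: projectors onto the estimated subspaces, in whitened coordinates

1. Whiten the samples, using their mean and the symmetric inverse square root of their covariance.
2. Compute the empirical local covariances $\hat C$ and $\hat C'$ for the two windows.
3. Cut the ordered eigenvalues of $\hat C$ at every gap larger than $\theta$. Let $\hat P_1,\hat P_2,\dots$ be the spectral projectors of the resulting clusters.
4. Declare a cluster Gaussian if it comes within $\theta$ of $(1+\beta)^{-1}$.
5. Join two remaining clusters if $\|\hat P_i\hat C'\hat P_j\|_F>\theta$. Sum the projectors over each connected component.

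---

The choice of threshold was left open for SJADE in [20]. For WISA, a choice such as $\theta=T^{-1/4}$ is asymptotically correct for all sources with fourth moments.

**Theorem 3.1.** *Let the samples be independent copies of a vector with invertible covariance and finite fourth moments. Let $\theta_T\to0$ and $\sqrt T\,\theta_T\to\infty$. For almost every $(\beta,t,t')$, WISA finds the dimensions of the Gaussian part and of all irreducible components with probability tending to one. Up to order, its projectors have error $O_P(T^{-1/2})$.*

*Proof.* Fix windows for which the conclusions of theorem 1.2 hold. The empirical mean and whitening matrix have error $O_P(T^{-1/2})$. A polynomial of degree at most two, multiplied by a Gaussian window, is bounded and globally Lipschitz. Replacing exact by empirical whitening therefore changes its sample average by $O_P(T^{-1/2})$. By the central limit theorem, $\hat C$ and $\hat C'$ have error $O_P(T^{-1/2})$.

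By Weyl's inequality, steps 3 and 4 reproduce the distinct eigenvalues of $C(\beta,t)$ and identify the Gaussian one, with probability tending to one. By the Davis–Kahan theorem [6], the spectral projectors have error $O_P(T^{-1/2})$. So $\|\hat P_i\hat C'\hat P_j\|_F$ is $o_P(\theta_T)$ for non-adjacent eigenspaces, and it converges to a positive number for adjacent ones. Step 5 thus finds the correct graph. $\square$

The constants depend on the distribution and on the windows. We do not claim a uniform finite-sample bound.

## 4 Examples

The first example shows that the second matrix is needed, however the first one is processed.

**Proposition 4.1.** *There is no Borel function of $(\beta,t,C(\beta,t))$ that, for every white $\mathbf X$ in $\mathbb R^2$ and almost every $(\beta,t)$, correctly decides whether $\mathbf X$ is irreducible.*

*Proof.* Let $\mu_a$ be the mixture of a standard Gaussian and a random sign, with weights $1-a$ and $a$. For $p=(a_1,a_2,\phi)$, let $\mu_p$ be $\mu_{a_1}\otimes\mu_{a_2}$ rotated by the angle $\phi$. Let $\sigma$ be uniform on the circle of radius $\sqrt2$, and put
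$$\mu_{p,\epsilon}:=(1-\epsilon)\mu_p+\epsilon\sigma.$$
This law is white. It is reducible for $\epsilon=0$. It is irreducible for $\epsilon>0$, because by Fubini's theorem the restriction of a product measure to a circle is purely atomic.

At $\epsilon=0$ and $(\beta,t)=(1,0)$, the local covariance is $\operatorname{diag}(f(a_1),f(a_2))$ rotated by $\phi$. Here $f$ is fractional linear with $f(0)=\frac12$ and $f(1)=1$. So $p\mapsto C$ is a local diffeomorphism into the symmetric matrices wherever $0<a_1<a_2<1$.

By the inverse function theorem, the maps $(\beta,t,p)\mapsto(\beta,t,C)$ for $\epsilon=0$ and for some small $\epsilon>0$ restrict to diffeomorphisms onto a common open set. By Fubini's theorem, a correct rule would have to give both answers almost everywhere on this set. $\square$

The second example shows that the width cannot be fixed in advance. It also completes the proof of theorem 1.3.

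**Proposition 4.2.** *Let $\beta>0$.*

*(i) For every $n\ge5$, $\beta$ is exceptional for some irreducible white mixture of three Gaussians in $\mathbb R^n$.*

*(ii) For infinitely many $n$ there is an irreducible white vector in $\mathbb R^n$ such that any collection of at most $\sqrt{n/8}$ matrices $C(\beta,t)$ has a common eigenvector.*

*Proof.* Let $d\ge2$ and $m\ge1$. Let $\mathbf S$ be uniform on the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^d$, so $E\mathbf S=0$ and $E\mathbf S\mathbf S^\top=I/d$. Put
$$\delta:=\frac\beta{1+\beta},\qquad\tau:=1-\frac\delta d,\qquad\lambda:=\frac\tau{1+\beta\tau}.$$
Given $\mathbf S$, draw independently
$$\mathbf Y\sim\mathcal N(\sqrt\delta\,\mathbf S,\tau I_d),\qquad (Z_j,\mathbf U_j)\sim\mathcal N\left(0,\begin{pmatrix}1&\mathbf S^\top\\ \mathbf S&\tau I_d+\delta\,\mathbf S\mathbf S^\top\end{pmatrix}\right),\quad j=1,\dots,m.$$
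The last matrix is positive definite because $\tau+\delta>1$. Let $\mathbf X$ collect all these variables. It has dimension $n=d+m+md$, and it is white because $\tau+\delta/d=1$.

*Irreducibility.* The law of $\mathbf X$ is a mixture of $d+1$ Gaussians with affinely independent means. A finite mixture of distinct Gaussians determines its terms [22]. Suppose that $\mathbf X$ splits into two independent parts. Both are finite Gaussian mixtures, and the terms of $\mathbf X$ are all products of their terms.

If each part had at least two terms, four distinct means would satisfy $\mu_{11}+\mu_{22}=\mu_{12}+\mu_{21}$, contradicting affine independence. So one part is a white Gaussian, and $1$ is an eigenvalue of $\operatorname{Cov}(\mathbf X\mid\mathbf S)$. But the eigenvalues of this matrix are $\tau$ and those of $\left(\begin{smallmatrix}1&1\\1&\tau+\delta\end{smallmatrix}\right)$, and none of them equals $1$.

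*The local covariances.* Condition on $\mathbf S$. Weighting by $e^{-\beta Z_j^2/2}$ changes the covariance of $(Z_j,\mathbf U_j)$ into
$$\begin{pmatrix}1-\delta&(1-\delta)\mathbf S^\top\\(1-\delta)\mathbf S&\tau I_d\end{pmatrix}.$$
Now apply the remaining factors of the window. Then $\mathbf U_j$ and $\mathbf Y$ have covariance $\lambda I_d$, and the variance of $Z_j$ does not depend on $\mathbf S$. Moreover $\operatorname{Cov}(\mathbf U_j,Z_j)=b_1\mathbf S$ and $E\mathbf Y=b_2\mathbf S$ for constants $b_1,b_2$.

Let $q,z_j,p_j$ be the coordinates of $t$ dual to $\mathbf Y,Z_j,\mathbf U_j$. Averaging over $\mathbf S$ gives
$$\psi(t)=K(\beta,t)-\tfrac\lambda2|t|^2=b_0\sum_jz_j^2+F\Big(b_1\sum_jz_jp_j+b_2q\Big),$$
where $b_0$ is a constant and $F(\xi)=\log Ee^{\xi\cdot\mathbf S}+\text{const}$. Thus
$$\nabla_q\psi=b_2\nabla F,\qquad\nabla_{p_j}\psi=b_1z_j\nabla F. \tag{8}$$
The gradient of $\psi$ is therefore a smooth function of the $2m+d$ quantities $z_j$, $\partial_{z_j}\psi$ and $\nabla F$. Hence
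$$\operatorname{rank}\big(C(\beta,t)-\lambda I\big)\le2m+d\qquad\text{for all }t.$$

For (ii), take $d=2m$. Then $n=2m^2+3m$, and the rank is at most $4m$. Since $4m\sqrt{n/8}<n$, any collection of at most $\sqrt{n/8}$ of the kernels has nonzero intersection.

For (i), take $m=1$ and $d=2$. Then $n=5$, and the rank is at most $4$. For larger $n$, append $n-5$ coordinates that, given $\mathbf S$, are independent centred Gaussians and independent of the rest. Let their variance be $\frac12,\frac12,2$ at the three vertices, respectively. Whiteness and the proof of irreducibility are unaffected. The function $F$ now also depends on the new coordinates of $t$, but (8) remains valid. So $\nabla\psi$ takes values in the hypersurface on which the two vectors in (8) are parallel, and its Jacobian is singular everywhere. $\square$

For two independent copies of the vector in (i), the eigenspace of $\lambda$ meets both components at every $t$. Thus the bound $4$ in theorem 1.2 is sharp. For the vector in (ii), exact joint block diagonalization of any collection of at most $\sqrt{n/8}$ local covariances with this $\beta$ splits off a spurious one-dimensional block. With almost any other $\beta$, two matrices give the right answer.

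A third example shows that pure exponential weights, which correspond to $\beta=0$, do not avoid the problem. Let $\mathbf G_1,\mathbf G_2$ be standard Gaussians in $\mathbb R^2$ and $S_1,S_2$ random signs, all independent. The white vector
$$\big(\mathbf G_1,\ \mathbf G_2,\ (S_1\mathbf G_1+S_2\mathbf G_2)/\sqrt2\big)$$
has cumulant generating function $\frac12|t|^2+\psi(t)$, where $t=(p_1,p_2,z)$ and
$$\psi(t)=\log\cosh(z\cdot p_1/\sqrt2)+\log\cosh(z\cdot p_2/\sqrt2).$$
The gradients of $\psi$ in $p_1$ and $p_2$ are parallel, so every tilted covariance has the eigenvalue $1$. Yet there is no Gaussian independent component, since the zero set of $\psi$ is invariant under no nonzero translation. Both here and in (8), the mechanism is the one behind the classical forms with vanishing Hessian [8, 9, 18].

## 5 Conclusion

Spectral methods for ISA have relied on the assumption that different components have different spectra. For local covariances in a random Gaussian window, this is a theorem about every white vector. Two such matrices determine the general ISA, and one does not. Randomizing the centre alone is enough for components of dimension at most four, and from dimension five on the width has to be randomized too.

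Our proof is qualitative. Lower bounds for the eigenvalue gaps in terms of a quantitative measure of irreducibility, and the resulting choice of windows for a given sample size, remain open.

## Footnotes

¹ The definition in [20] is worded with pairwise independence. We use mutual independence throughout, as is usual in ISA.
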